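\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Good Seeds for Pisot Johnson--Lindenstrauss Projections from Monotonicity and Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-knowledge routing circuits can be made smaller by compressing embeddings with a fixed public matrix. Dey and Cherkaoui fill such a matrix with an orbit of a Pisot $\beta$-transformation and show that most seeds preserve the distances among $N$ given centroids. Their argument rests on the spectral gap of the transfer operator and, for a dimension-free variance constant, on a hypothesis about fourth-order cumulants. We give an elementary proof that uses neither. The $\beta$-map carries nonincreasing densities to nonincreasing densities, which yields loss of memory in one paragraph, and the variance bound then follows from Pythagoras' theorem. We obtain the full theorem for every real $\beta>1$, with a variance constant depending on $\beta$ alone. A short supplement proves the Bernstein bound that the theorem assumes in its second part, so $O(\varepsilon^{-2}\log(N/\delta))$ rows suffice without that assumption.
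\end{abstract}

\begin{IEEEkeywords}
Johnson--Lindenstrauss, $\beta$-transformation, Pisot numbers, monotone densities, martingale differences, quadratic forms.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{private} router must convince an auditor that a hidden message was sent to the right place. In the setting of Dey and Cherkaoui \cite{dc}, it proves in zero knowledge which of $N$ public centroids in $\R^d$ lies nearest to the embedding of the message. The circuit pays for every coordinate it compares, so one would like to make the comparisons in a much smaller dimension $m$.

A random Johnson--Lindenstrauss (JL) matrix \cite{jl} achieves this with little distortion. To keep sampling out of the circuit, Dey and Cherkaoui instead read all entries off one orbit of $x\mapsto\beta x\bmod 1$, in the spirit of the chaotic sensing matrices of Yu \emph{et al.} \cite{yu}. Their main result \cite[Thm.~1]{dc} says that most starting points give a good matrix. The difficulty lies in bounding the variance of a projected squared length, since the entries are dependent. Their sketch expands this variance into covariances between rows, appeals to the spectral theory of Hofbauer and Keller \cite{hk}, and obtains a constant of order $d^2$. It removes the factor $d^2$ by assuming that fourth-order cumulants are summable. We know of no other proof. General concentration inequalities for expanding maps \cite{cms,ar}, applied directly to the squared length, lose a factor of up to $d$. The JL lemma of Banerjee \emph{et al.} \cite{bgsw} allows dependence, but asks for entries that are centered and independent given a latent process.

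We work with conditional expectations given a later orbit point. First, monotonicity shows that such a point says little about one or two earlier entries (Lemma~\ref{lem:forget}). Second, orthogonality turns this into a dimension-free variance bound without any four-point estimate (Lemma~\ref{lem:var}), and the theorem follows (Theorem~\ref{thm:seed}). Third, as a supplement, the first lemma also gives the concentration inequality left open in \cite{dc} (Proposition~\ref{prop:bern}).

The tools are classical, and our contribution is the short route through them. The use of nonincreasing densities is due to Lasota and Yorke \cite{ly}. Removing their common mass is Doeblin's coupling, which Cui and Lepp\"anen \cite{cl}, building on work of Cui and of Stenlund and Sulku, carry out for a much wider class of maps. The martingale decompositions go back to Gordin \cite{gordin} and Hannan \cite{hannan}; for quadratic forms of dependent sequences see \cite{ws,yaskov}.

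\section{Construction}
Fix a real $\beta>1$, let $Tx=\beta x-\lfloor\beta x\rfloor$, and put $\gamma=\beta/(\beta-1)$. The $T$-invariant Parry measure $\mu$ on $[0,1)$ has density \cite{parry}
\begin{equation}\label{eq:h}
h(x)=Z^{-1}\sum_{n\ge0}\beta^{-n}\,\mathbf 1[x<T^n1],
\end{equation}
where $Z$ normalizes. The sum lies between $1$ and $\gamma$, so $1/\gamma\le h\le\gamma$, and $h$ is nonincreasing. With functions extended by zero to $[1,\infty)$, the map acts on densities by
\begin{equation}\label{eq:L}
Lf(x)=\sum_{j\ge0}\frac1\beta\, f\Big(\frac{x+j}{\beta}\Big),\qquad 0\le x<1 .
\end{equation}
That is, $\int(\phi\circ T)f=\int\phi\,Lf$ for bounded $\phi$, the integrals being Lebesgue. Thus $L$ is positive and preserves integrals, and $Lh=h$ (everywhere, by right-continuity).

The matrix is that of \cite{dc}. Let $\psi(x)=(x-\bar\mu)/s_\mu$, where $\bar\mu$ and $s_\mu^2$ are the mean and variance of $\mu$. Given a seed $x_0$ and an integer gap $g\ge1$, set $X_p=T^{pg}x_0$ and $z_p=\psi(X_p)$. Define $A\in\R^{m\times d}$ by $A_{ij}=z_{(i-1)d+j}$, and let $\Phi=A/\sqrt m$. For a unit vector $u\in\R^d$, extended periodically by $u_{p+d}=u_p$, write
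\[
S(u)=\norm{\Phi u}_2^2=\frac1m\sum_{i=1}^mY_i^2,\qquad
Y_i=\sum_{p=(i-1)d+1}^{id}u_pz_p .
\]
Finally let $r_n=\int\psi\,(\psi\circ T^n)\,d\mu$. Take any $C>0$ and $\theta\in(0,1)$ with $|r_n|\le C\theta^n$ for all $n\ge1$, and put $b(g)=2C\theta^g/(1-\theta^g)$. Such constants exist by Lemma~\ref{lem:forget} with $g=1$.

\section{Theory}
Draw $x_0$ from $\mu$, so that $(X_p)$ is stationary, and write $\E_k=\E[\,\cdot\mid X_k]$. Each orbit point determines all later ones, so $\E_k\E_l=\E_{\max(k,l)}$. The differences
\[
\Delta_k=\E_k-\E_{k+1}
\]
are therefore mutually orthogonal projections of $L^2(\mu)$. Bounds on random variables hold almost surely, and $\lesssim$ hides a factor depending only on $\beta$.

\begin{lemma}[The orbit forgets]\label{lem:forget}
There are $K\ge1$ and $\rho\in(0,1)$, depending only on $\beta$, such that for $0\le p\le q\le k$,
\[
|\E_kz_p|\le K\rho^{k-p},\quad
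|\E_k(z_pz_q)-\E(z_pz_q)|\le K\rho^{k-p}.
\]
In particular $|r_{gn}|=|\E(z_n\E_nz_0)|\le K\rho^n$.
\end{lemma}
\begin{proof}
\emph{Densities.} If $f\ge0$ is nonincreasing, so is every term of \eqref{eq:L}, and hence so is $Lf$. The term with index $j\ge1$ is at most the integral of $f$ over $[(j-1)/\beta,j/\beta]$. Thus $f(x/\beta)/\beta\le Lf(x)\le f(0)/\beta+\int f$. When $\int f=1$, iteration gives
\[
\beta^{-\ell}f(\beta^{-\ell})\le L^\ell f\le\beta^{-\ell}f(0)+\gamma .
\]
Fix $\ell$ with $\beta^\ell\ge4\gamma$, put $\alpha=\beta^{-\ell}/2$, and let $\mathcal D$ be the set of nonincreasing probability densities bounded by $2\gamma$. For $f\in\mathcal D$ we have $1\le2\gamma\beta^{-\ell}+f(\beta^{-\ell})$, so $f(\beta^{-\ell})\ge\frac12$ and $\alpha\le L^\ell f\le\gamma+\frac12\le2\gamma(1-\alpha)$. Hence
\[
L^\ell f=\alpha+(1-\alpha)\tilde f\quad\text{with }\tilde f\in\mathcal D .
\]
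The constant $\alpha$ cancels in differences, so $L^{j\ell}(f-h)$ is $(1-\alpha)^j$ times a difference of two members of $\mathcal D$. Such a difference is at most $2\gamma^2h$ in modulus, and $L$ preserves this bound. With $\rho=(1-\alpha)^{1/(2\ell)}$ we get, for $f\in\mathcal D$ and $n\ge0$,
\begin{equation}\label{eq:merge}
\big|L^nf/h-\textstyle\int f\big|\lesssim\rho^{2n}.
\end{equation}
The same holds for every nonincreasing $f$ with $0\le f\le h$, since adding $(1-\int f)h$ puts $f$ in $\mathcal D$ and leaves the left side unchanged.

\emph{Entries.} Let $y(x)=1-x$. Both $f_1=yh$ and $f_2=y\,L^{g(q-p)}f_1$ are nonincreasing and lie between $0$ and $h$. Testing against functions of $X_k$ shows that
\begin{align*}
\E_k\,y(X_p)&=(L^{g(k-p)}f_1/h)(X_k),\\
\E_k\big(y(X_p)y(X_q)\big)&=(L^{g(k-q)}f_2/h)(X_k).
\end{align*}
As $\psi$ is affine in $y$, \eqref{eq:merge} gives $|\E_kz_p|\lesssim\rho^{2(k-p)}$ and $|\E_k(z_pz_q)-\E(z_pz_q)|\lesssim\rho^{2(k-q)}$. The latter difference also equals $(\E_k-\E)(z_q\E_qz_p)$, so its modulus is $\lesssim\rho^{2(q-p)}$ as well. One of $2(k-q)$ and $2(q-p)$ is at least $k-p$.
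\end{proof}
Every $\ell$ steps, a fixed share of the mass not yet matched is spread uniformly and keeps no trace of its origin. No other mixing property is used below.

\begin{lemma}[Bias and variance are dimension-free]\label{lem:var}
For every unit vector $u$, $|\E S(u)-1|\le b(g)$ and $\Var S(u)\lesssim1/m$.
\end{lemma}
\begin{proof}
For any finitely supported real sequence $v$,
\[
\E\Big(\sum_pv_pz_p\Big)^2=\norm v_2^2+2\sum_{n\ge1}r_{gn}\sum_pv_pv_{p+n},
\]
and each inner sum is at most $\norm v_2^2$ in modulus. This gives the bias bound, as in \cite{dc}. Since $|r_{gn}|\le K\rho^n$, it also gives
\begin{equation}\label{eq:lin}
\big\lVert\textstyle\sum_pv_pz_p\big\rVert_{L^2}\lesssim\norm v_2 .
\end{equation}

Group the terms of $mS(u)$ by their earlier index. Then $mS(u)=\sum_{p=1}^{md}F_p$, where for $p$ in row $i$,
\[
F_p=u_pz_p\Big(u_pz_p+2\sum_{p<q\le id}u_qz_q\Big).
\]
We have $\E_pF_p=F_p$, and $\E_kF_p\to\E F_p$ uniformly by Lemma~\ref{lem:forget}. Hence $F_p-\E F_p=\sum_{n\ge0}\Delta_{p+n}F_p$.

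Put $k=p+n$. At most $n+1$ products $z_pz_q$ in $F_p$ have $q\le k$, and each has $|\Delta_k(z_pz_q)|\le2K\rho^n$. The entries with $q>k$ are functions of $X_{k+1}$ and factor out of $\Delta_k$. Together they contribute $2u_p(\Delta_kz_p)\sum_{k<q\le id}u_qz_q$, where $|\Delta_kz_p|\le2K\rho^n$. By \eqref{eq:lin},
\[
\norm{\Delta_{p+n}F_p}_{L^2}\lesssim(n+1)\rho^n|u_p| .
\]
For fixed $n$ these variables are orthogonal as $p$ varies, and $\sum_{p=1}^{md}u_p^2=m$. The triangle inequality in $n$ and Pythagoras' theorem in $p$ give
\begin{align*}
m\sqrt{\Var S(u)}&\le\sum_{n\ge0}\Big\lVert\sum_{p=1}^{md}\Delta_{p+n}F_p\Big\rVert_{L^2}\\
&\lesssim\sqrt m\sum_{n\ge0}(n+1)\rho^n\lesssim\sqrt m .\qedhere
\end{align*}
\end{proof}
The dimension drops out because the long part of a row is already determined by the point we condition on. It factors out as a linear form, and only its second moment is needed.

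Let $c_1,\dots,c_N\in\R^d$ be the centroids. Call a seed \emph{good} if $|S(u)-1|<\varepsilon$ for every direction $u=(c_i-c_j)/\norm{c_i-c_j}_2$ with $c_i\ne c_j$. A good seed preserves all squared centroid distances, and hence the distances themselves, within a factor $1\pm\varepsilon$.

\begin{theorem}[Most seeds are good]\label{thm:seed}
Let $\beta>1$, $\varepsilon,\delta\in(0,1)$ and $b(g)\le\varepsilon/2$.

(a) Let $V_0>0$ be any constant with $\Var S(u)\le V_0/m$ for all unit $u$; Lemma~\ref{lem:var} supplies one depending only on $\beta$. If $m\ge2V_0N^2/(\delta\varepsilon^2)$, the good seeds have $\mu$-measure at least $1-\delta$. A candidate is tested from its projected centroids in $O(N^2m)$ operations, so a good seed can be found by search and fixed publicly, leaving no randomness in the circuit.

(b) If $\Pr(|S(u)-\E S(u)|>t)\le2e^{-cmt^2/V_1}$ for all unit $u$ and $0<t\le\varepsilon/2$, the same conclusions hold once $m\ge4V_1c^{-1}\varepsilon^{-2}\log(N^2/\delta)$.
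\end{theorem}
\begin{proof}
By the bias bound, a seed that is not good has $|S(u)-\E S(u)|\ge\varepsilon/2$ in one of fewer than $N^2/2$ directions. In each direction this has probability at most $2\delta/N^2$. For (a) use Chebyshev's bound $4V_0/(m\varepsilon^2)$, and for (b) let $t\uparrow\varepsilon/2$. Summing over the directions proves the measure bound.

Independent draws from $\mu$ thus reach a good seed in at most $1/(1-\delta)$ trials on average. Each trial forms the points $\Phi c_i$, at cost $O(Nmd)$. It then compares $\binom N2$ squared distances in $\R^m$ with the precomputed originals, at cost $O(N^2m)$. The accepted matrix is a constant of the circuit.
\end{proof}
This completes the proof of \cite[Thm.~1]{dc}; the closing union bound is the standard one, also used there. The next result goes beyond that theorem by showing that the hypothesis of (b) always holds. The first step of its proof is a conditional, linear case of the martingale method of \cite{cms,ar}, followed by the Gaussian averaging familiar from sub-Gaussian JL proofs \cite{in}.

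\begin{proposition}[The Bernstein bound holds]\label{prop:bern}
There is $V_1$, depending only on $\beta$, such that for all $m,d,g$, all unit $u$ and $0<t\le1$,
\[
\Pr\big(|S(u)-\E S(u)|\ge t\big)\le2e^{-mt^2/V_1}.
\]
\end{proposition}
\begin{proof}
We use Hoeffding's lemma \cite{hoeffding}: if $\E D=0$ and $|D|\le w$, then $\E e^{\lambda D}\le e^{\lambda^2w^2/2}$ for real $\lambda$. Put $W=2K/(1-\rho)$ and $\kappa=1/(8W^2)$.

\emph{One row.} Write $Y_1=\sum_{k=1}^d\Delta_kY_1+\E_{d+1}Y_1$. By Lemma~\ref{lem:forget}, $|\E_{d+1}Y_1|\le W$ and
\[
|\Delta_kY_1|\le w_k:=2K\sum_{p=1}^k|u_p|\rho^{k-p}.
\]
The triangle inequality in $\ell^2$ gives $\sum_{k\le d}w_k^2\le W^2$. Applying Hoeffding's lemma under $\E_2,\dots,\E_{d+1}$ in turn,
\[
\E_{d+1}e^{\lambda Y_1}\le e^{|\lambda|W+\lambda^2W^2/2}\le e^{1/2+\lambda^2W^2}.
\]
Take $\lambda=G/(2W)$ and average over an independent standard Gaussian $G$. By stationarity the result holds for every row:
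\begin{equation}\label{eq:row}
\E_{id+1}e^{\kappa Y_i^2}\le e^{1/2}\,\E e^{G^2/4}=\sqrt{2e}.
\end{equation}

\emph{All rows.} Set $R_0=0$ and
\begin{align*}
R_i&=\E_{id+1}\textstyle\sum_{l\le i}(Y_l^2-\E Y_l^2),\\
D_i&=Y_i^2-\E Y_i^2+R_{i-1}-R_i .
\end{align*}
Then $D_i$ is a function of $X_{(i-1)d+1}$ with $\E_{id+1}D_i=0$, and $m(S-\E S)=\sum_{i\le m}D_i+R_m$. In $\sum_{l\le i}Y_l^2$, each product $z_pz_q$ with $p\le q$ has a coefficient of modulus at most $1$, and at most $n$ of them have $p=id+1-n$. Lemma~\ref{lem:forget} therefore gives $|R_i|\le K\sum_{n\ge1}n\rho^n\le W^2$. By \eqref{eq:row} and Jensen's inequality,
\[
\E_{id+1}e^{\kappa|D_i|}\le\sqrt{2e}\cdot\sqrt{2e}\cdot e^{1/4}<7 .
\]
For $|\tau|\le1$ the power series gives $e^{\tau x}\le1+\tau x+\tau^2e^{|x|}$, so $\E_{id+1}e^{\tau\kappa D_i}\le e^{7\tau^2}$. Since $R_m$ is centered, Hoeffding's lemma gives $\E e^{\tau\kappa R_m}\le e^{\tau^2}$. Conditioning for $i=1,\dots,m$ in turn yields
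\[
\E e^{\tau\kappa m(S-\E S)}\le e^{8m\tau^2}.
\]
Markov's inequality with $\tau=\pm\kappa t/16$ proves the claim with $V_1=32/\kappa^2$.
\end{proof}
Up to one bounded remainder, the row energies add like martingale differences with exponential tails. Whenever $b(g)\le\varepsilon/2$, the orbit therefore needs only $O(\varepsilon^{-2}\log(N/\delta))$ rows in every dimension $d$, as a Gaussian matrix does.

\section{Where Pisot Enters: An Exact Seed}\label{sec:pisot}
Nothing above requires $\beta$ to be Pisot. That property serves to make the search exact. Each iterate of $T$ is affine and increasing on a small interval $[x,x+\eta)$ at every point $x$, and goodness is a finite list of strict inequalities. Under the hypotheses of Theorem~\ref{thm:seed}, the good set therefore contains an interval, and so a rational seed.

For Pisot $\beta$, every point of $\Q(\beta)\cap[0,1)$ has an eventually periodic orbit \cite{schmidt}. Applied to $T1$ in \eqref{eq:h}, this shows that $\bar\mu$ and $s_\mu^2$ lie in $\Q(\beta)$. If the centroids and $\varepsilon$ are rational, the goodness of a rational seed is then decided exactly in $\Q(\beta)$, and an enumeration of the rationals finds a good one. We make no claim about its bit length.

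\section{Comparison of the Proofs}
Table~\ref{tab:cmp} lists what each argument depends on. The spectral theory quoted in \cite{dc} is replaced by the first half of the proof of Lemma~\ref{lem:forget}. The row covariances, the crude $d^2$ bound and the cumulant refinement are together replaced by one orthogonal decomposition. This also avoids two points that a full version of the sketch in \cite{dc} would have to address. The correlation bound stated there concerns $\psi$ and not squared row sums, and neighboring rows come within $g$ steps of each other, not $gd$.

Our constants are crude, and far above the value $V_0\approx2$ measured in \cite{dc}. Theorem~\ref{thm:seed} loses nothing by this, since it accepts any valid $C$, $\theta$, $V_0$ and $V_1$.

\begin{table}[tb]
\caption{Ingredients and scope of the two proofs.}
\label{tab:cmp}
\centering\footnotesize\setlength{\tabcolsep}{4pt}
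\begin{tabular}{@{}lll@{}}
\toprule
 & Dey--Cherkaoui \cite{dc} & This letter\\
\midrule
Mixing & spectral gap, quoted & monotonicity, proved\\
Variance & row covariances, sketched & orthogonality, proved\\
$V_0$ free of $d$ & if cumulants are summable & always\\
Bernstein bound & assumed & proved (supplement)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The good-seed theorem of Dey and Cherkaoui follows from two elementary facts: the $\beta$-map keeps densities nonincreasing, and martingale differences are orthogonal. These give a dimension-free variance constant for every $\beta>1$ with no spectral theory and no cumulants. The same loss-of-memory estimate gives the logarithmic number of rows. What the argument does not settle is how short a good seed can be.

\end{document}
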